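\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\SE}{\mathbb{SE}(3)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\sk}[1]{\left[#1\right]_{\times}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Simpler Stability Analysis of a Nonlinear Pose Filter on SE(3)
with Prescribed Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Hashim,
Brown, and McIsaac for their pose filter on $\SE$ with prescribed
performance, two misprints in the filter being corrected as in their
later work. The setting is that of the original proof: noise-free
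measurements, constant velocity bias, symmetric performance bounds, and
an initial error inside these bounds whose rotation angle is not $\pi$.
The fourth power of each error component, added to a multiple of the
Lyapunov function, is shown to be nonincreasing when the true position
is bounded. Convergence then follows from monotonicity, without
Barbalat's lemma or any derivative of the gains. Boundedness of the
position is not stated in the original theorem, but is necessary for its
conclusion. It is shown separately that for unbounded position the pose
error still converges if the velocities are bounded, and need not
converge otherwise.
\end{abstract}

\section{Introduction}

Aerial, underwater, and space vehicles rely on an estimate of their
pose, that is, of their attitude together with their position. The
attitude can be computed at each instant from vector observations, for
example by singular value decomposition (SVD) \cite{markley}. Better
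estimates are obtained by combining these observations with velocity
measurements, either in a Kalman-type filter \cite{lefferts} or in a
nonlinear filter on the Special Orthogonal Group $\SO$ \cite{mahony}.
The latter approach extends to the Special Euclidean Group $\SE$
\cite{baldwin,hua,wang}. When the velocity bias is estimated as well,
the true pose and velocity are commonly assumed to be bounded
\cite{hua,wang}.

Hashim, Brown, and McIsaac \cite{hbm} combined such a filter with the
prescribed performance method of \cite{ppf}, which confines the error
between shrinking boundaries. Their Theorem~1 states that the closed
loop signals are bounded and that the pose error tends to the identity.
The proof is prepared by a lemma derived with Rodrigues parameters and a
proposition on the transformed error, both of which are retained in the
extended paper \cite{hbm2}. It finds a nonincreasing Lyapunov function
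and then bounds, in turn, the derivatives of the error, of the
transformed error, and of the gains, and the second derivative of the
Lyapunov function, so that Barbalat's lemma applies.

This paper removes that chain of estimates. The filter and the Lyapunov
function $L$ are those of \cite{hbm}, but convergence is studied in the
untransformed error components $e_i$. In these variables every
correction term points toward zero and can be discarded. For bounded
position, what remains shows that $e_i^4+KL$ is nonincreasing for some
constant $K$, and the theorem follows. The device of differentiating one
power more than is known to be integrable is taken from Tao \cite{tao};
see also \cite{farkas}. That a one-sided derivative bound suffices in
such arguments was observed by Karafyllis and Chaillet \cite{kc}. None
of these results, and no lemma of \cite{hbm}, is invoked.

As in the proof in \cite{hbm}, the measurements are noise-free, the
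velocity bias is constant, the boundaries are symmetric, and the initial
error lies between them with a rotation angle other than $\pi$. The
printed statement needs two repairs. First, the filter has two
misprints, which are corrected in \cite{hbm2}. Second, the true position
must be bounded. The original proof uses this tacitly and the original
conclusion implies it, so no case in which the theorem is true is lost.

The remaining sections proceed as follows. Section~\ref{sec:pre} fixes
the notation. Section~\ref{sec:prob} describes the measurements and the
error transformation. Section~\ref{sec:main} contains the filter, the
theorem, and its complete proof. Section~\ref{sec:unb}, which is not
needed for that proof, treats unbounded trajectories.
Section~\ref{sec:con} summarizes the results.

\section{Preliminaries of $\SE$}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the
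Frobenius norm, and $\I_n$ the identity matrix. A pose with attitude
$R\in\SO$ and position $P\in\mathbb{R}^3$ is written as
\[
\T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\SE .
\]
For $\beta\in\mathbb{R}^3$, let $\sk{\beta}$ be the matrix of the map
$w\mapsto\beta\times w$. For $R\in\SO$, define the normalized Euclidean
distance $\|R\|_I$ and the vector $\Upsilon(R)$ by
\[
\|R\|_I=\tfrac14\Tr\{\I_3-R\},\qquad
\sk{\Upsilon(R)}=\tfrac12(R-R^\top).
\]
The vector $\Upsilon(R)$ is denoted by
$\mathbf{vex}(\boldsymbol{\mathcal P}_a(R))$ in \cite{hbm}. Writing out
the entries gives
\begin{equation}
\Tr\{\sk{\beta}R\}=-2\Upsilon(R)^\top\beta .\label{eq:trace}
\end{equation}
A rotation by $\theta$ about a unit vector $u$ has
$\|R\|_I=(1-\cos\theta)/2$ and $\Upsilon(R)=u\sin\theta$. Hence
\begin{equation}
\|\Upsilon(R)\|^2=4\|R\|_I\left(1-\|R\|_I\right).\label{eq:sine}
\end{equation}

\section{Problem Formulation}\label{sec:prob}

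This section recalls the setting of \cite{hbm}.

\subsection{Pose Dynamics and Measurements}

The body moves with a continuous group velocity
$\mathcal Y=[\Omega^\top,V^\top]^\top$, which is measured with an
unknown constant bias $b=[b_\Omega^\top,b_V^\top]^\top$:
\begin{equation}
\begin{aligned}
\dot R&=R\sk{\Omega}, & \dot P&=RV,\\
\Omega_m&=\Omega+b_\Omega,\quad & V_m&=V+b_V .
\end{aligned}\label{eq:kin}
\end{equation}
Known inertial directions ${\rm v}_j^{\rm R}$ and landmarks
${\rm v}_j^{\rm L}$ are observed in the body-frame as
$R^\top{\rm v}_j^{\rm R}$ and $R^\top({\rm v}_j^{\rm L}-P)$.

\begin{assum}\label{as:obs}
At least two non-collinear directions and one landmark are observed,
without noise or bias.
\end{assum}

The two directions and their cross product determine $R$, and the
landmark then determines $P$. The reconstructed pose supplied to the
filter is therefore the true pose. Given estimates $\hat\T$ and $\hat b$,
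define $\tilde b=b-\hat b$ and $\tilde\T=\hat\T\T^{-1}$. The components
of $\tilde\T$ and the error vector are
\begin{equation}
\tilde R=\hat RR^\top,\quad \tilde P=\hat P-\tilde RP,\quad
e=\begin{bmatrix}\|\tilde R\|_I\\ \tilde P\end{bmatrix}\in\mathbb{R}^4 .
\label{eq:err}
\end{equation}
Note that $\|\tilde\T-\I_4\|_F^2=8e_1+\|\tilde P\|^2$.

\subsection{Prescribed Performance}

For $i=1,\ldots,4$, choose $\delta_i,\ell_i>0$ and
$\xi_i^0\ge\xi_i^\infty>0$, and let
\[
\xi_i(t)=(\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty,\quad
x_i=\dot\xi_i/\xi_i\in[-\ell_i,0].
\]
In the region $|e_i|<\delta_i\xi_i$, the transformed error and the gain
of \cite[Eqs.~(23), (24)]{hbm} are
\begin{equation}
\E_i=\artanh\frac{e_i}{\delta_i\xi_i},\qquad
\mu_i=\frac{\cosh^2\E_i}{\delta_i\xi_i},\label{eq:trans}
\end{equation}
so that $\dot\E_i=\mu_i(\dot e_i-x_ie_i)$. Put $y_i=\mu_i\E_i$, and let
$\Delta\ge1$ be an upper bound for all $\delta_i\xi_i^0$. Since
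$|\artanh s|\ge|s|$,
\begin{equation}
e_iy_i\ge0,\qquad |y_i|\ge|e_i|/\Delta^2 .\label{eq:sector}
\end{equation}
The last three components of $\E$ and $y$ are denoted by $\E_{\rm P}$
and $y_{\rm P}$, and $X={\rm diag}(x_2,x_3,x_4)$.

\begin{rem}
The transformation in \cite{hbm} is introduced with two constants
$\underline\delta_i$ and $\bar\delta_i$, and the proof there takes them
equal through its Proposition~1. This is forced. Indeed, $e_i=0$
corresponds to $\E_i=\frac12\ln(\underline\delta_i/\bar\delta_i)$, so
$e_i$ and $\E_i$ could not otherwise both tend to zero.
\end{rem}

\section{Stability of the Nonlinear Pose Filter with Prescribed
Performance}\label{sec:main}

Let $\Upsilon=\Upsilon(\tilde R)$ and $a=\hat P-\tilde P=\tilde RP$, and
define
\[
G=\begin{bmatrix}\frac12\Upsilon^\top\hat R&0\\[2pt]
\sk{a}\hat R&\hat R\end{bmatrix}\in\mathbb{R}^{4\times6}.
\]
The rows $g_i$ of $G$ satisfy
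\begin{equation}
\|g_1\|\le\sqrt{1-e_1},\qquad \|g_i\|\le1+\|P\|\quad(i\ge2),
\label{eq:rows}
\end{equation}
the first by \eqref{eq:sine}. With constants $k_w,\gamma>0$, the filter
is
\begin{align}
\dot{\hat R}&=\hat R\,[\Omega_m-\hat b_\Omega-\hat R^\top W_\Omega]_\times,
\label{eq:f1}\\
\dot{\hat P}&=\hat R\,(V_m-\hat b_V-W_V),\label{eq:f2}\\
W_\Omega&=\frac{4k_wy_1-x_1}{2(1-e_1)}\,\Upsilon,\label{eq:f3}\\
W_V&=\hat R^\top\big(k_wy_{\rm P}-\sk{a}W_\Omega-X\tilde P\big),
\label{eq:f4}\\
\dot{\hat b}&=\gamma G^\top y .\label{eq:f5}
\end{align}
Its closed loop signals are the estimates $\hat\T$ and $\hat b$, the
errors, the gains $\mu_i$, and the corrections
\eqref{eq:f3}--\eqref{eq:f5}.

\begin{rem}
This is the filter as written in \cite[Eqs.~(43)--(48)]{hbm2}. In
\cite[Eqs.~(28), (29)]{hbm}, $W_V$ is printed with the opposite sign in
\eqref{eq:f2}, and $\hat R^\top$ multiplies only the first term of
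\eqref{eq:f4}. The computations in \cite[Eqs.~(34), (37)]{hbm} require
the form above.
\end{rem}

\begin{thm}\label{thm:main}
Let the system \eqref{eq:kin} satisfy Assumption~\ref{as:obs} and drive
the filter \eqref{eq:f1}--\eqref{eq:f5} with the transformation
\eqref{eq:trans}. Suppose that $\Tr\{\tilde R(0)\}\ne-1$ and that
$\E(0)$ is finite, which is to say that the filter is defined at $t=0$.
\begin{enumerate}
\item[(i)] The solution exists and satisfies $|e_i|<\delta_i\xi_i$ for
all $t\ge0$. The signals $\E$, $\tilde b$, $\mu_i$, and $W_\Omega$ are
bounded, $\E_1\to0$, and $\tilde R\to\I_3$.
\item[(ii)] If $P$ is bounded, every closed loop signal is uniformly
ultimately bounded, $\E\to0$, and $\tilde\T\to\I_4$.
\item[(iii)] If $P$ is unbounded, so is the closed loop signal $\hat P$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof.} Put $\omega=\hat R\tilde b_\Omega-W_\Omega$.
Differentiating \eqref{eq:err} gives
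\begin{equation}
\dot{\tilde R}=\sk{\omega}\tilde R,\qquad
\dot{\tilde P}=\hat R(\tilde b_V-W_V)+\sk{a}\omega .\label{eq:errdyn}
\end{equation}
By \eqref{eq:trace}, $\dot e_1=\frac12\Upsilon^\top\omega$, and by
\eqref{eq:sine}, $\frac12\Upsilon^\top W_\Omega=(4k_wy_1-x_1)e_1$. In
$\dot{\tilde P}$ the terms with $W_\Omega$ cancel. All four components
thus obey
\begin{equation}
\dot e_i=x_ie_i-k_wd_iy_i+g_i\tilde b,\label{eq:scalar}
\end{equation}
where $d_1=4e_1$ and $d_2=d_3=d_4=1$. In each case
$d_i\ge|e_i|/\Delta$.

\emph{Boundedness.} Let
$L=\frac12\|\E\|^2+\frac1{2\gamma}\|\tilde b\|^2$. The bias terms in
$\dot L$ cancel by \eqref{eq:f5}. With $c=k_w/\Delta^5$,
\eqref{eq:sector} gives, for each $i$,
\begin{equation}
\dot L=-k_w\sum_{j=1}^4d_jy_j^2\le-c\,|e_i|^3 .\label{eq:Ldot}
\end{equation}
Hence $\E$ is bounded and $\|\tilde b\|\le B:=\sqrt{2\gamma L(0)}$. Also,
\[
\dot e_1\le B\sqrt{1-e_1}-4k_we_1^2/\Delta^2
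\]
by \eqref{eq:scalar}. The right side is negative near $e_1=1$, so $e_1$
stays bounded away from $1$. On bounded time intervals the state
therefore remains in a compact subset of the domain of the filter. Thus
the solution is global, and $\mu_i$ and $W_\Omega$ are bounded.

Since $\|\hat P-\tilde P\|=\|P\|$, the estimate $\hat P$ is bounded if
and only if $P$ is, and in that case $W_V$ and $\dot{\hat b}$ are bounded
too. These bounds hold from the initial time onward, whatever that time
is, and depend on the initial errors only through upper bounds on $L$
and $e_1$. They are therefore uniform ultimate bounds.

\emph{Convergence.} By \eqref{eq:rows}, $M=\sup_t\|g_i\|$ is finite for
$i=1$, and for every $i$ if $P$ is bounded. Fix such an $i$ and multiply
\eqref{eq:scalar} by $4e_i^3$. The first two terms on the right become
nonpositive, so \eqref{eq:Ldot} yields
\begin{equation}
\frac{d}{dt}e_i^4\le4MB\,|e_i|^3\le-K\dot L,\qquad K=4MB/c .
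\label{eq:key}
\end{equation}
Both $L$ and $e_i^4+KL$ are nonnegative and nonincreasing. Both
converge, and hence so does $e_i^4$. Its limit is zero, since otherwise
\eqref{eq:Ldot} would drive $L$ below zero. As $\xi_i\ge\xi_i^\infty$,
$\E_i\to0$ as well. Finally, $e_1\to0$ means $\tilde R\to\I_3$, and
$e\to0$ means $\tilde\T\to\I_4$. \hfill$\blacksquare$

\begin{rem}
Inequality \eqref{eq:key} replaces the bounds on $\dot e$, $\dot\E$,
$\dot\mu_i$, and $\ddot L$ in \cite{hbm}, as well as Barbalat's lemma
and the passage from $\dot L\to0$ back to the pose error. It needs no
upper bound on $\mu_i$, $W_\Omega$, or $W_V$. The estimate that keeps
$e_1$ away from the singularity of \eqref{eq:f3} has no counterpart in
\cite{hbm}. The boundaries alone do not exclude $e_1=1$ when
$\delta_1\xi_1^0>1$, as is the case in the simulations reported there.
\end{rem}

\section{Unbounded Trajectories}\label{sec:unb}

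By Theorem~\ref{thm:main}, the full conclusion of
\cite[Theorem~1]{hbm} holds exactly when $P$ is bounded. One may still
disregard $\hat P$ and ask only whether the errors converge. The next
result shows that they do under another natural condition, and that some
condition on the motion is unavoidable.

\begin{prop}\label{prop:unb}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] If $\mathcal Y$ is bounded, then $\E\to0$ and
$\tilde\T\to\I_4$, whether or not $P$ is bounded.
\item[(ii)] For $\gamma=1$ and any values of the other design
parameters, there are a smooth trajectory $\T$ and an initial condition
with $\tilde\T(0)=\I_4$ for which $\E\not\to0$ and
$\tilde\T\not\to\I_4$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} Parts (i) and (ii) are proved in Appendices A
and B, respectively.

\section{Conclusion}\label{sec:con}

The stability theorem of \cite{hbm} has been proved for the corrected
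filter, with noise-free measurements and symmetric boundaries, from every
initial condition at which the filter is defined. For bounded position,
which the theorem requires, convergence follows from the monotonicity of
$L$ and $e_i^4+KL$. The performance boundaries are respected and the
attitude error vanishes along every trajectory. The position error
vanishes if either the position or the group velocity is bounded, and
may fail to do so when neither is.

\section*{Appendix A}
\begin{center}\textbf{Proof of Proposition~\ref{prop:unb}(i)}\end{center}

All $O(\cdot)$ terms are uniform in time. By Theorem~\ref{thm:main}(i)
and the bound on $\mathcal Y$, the derivatives $\dot{\tilde R}$,
$\dot{\hat R}$, and $\dot P$ are bounded, and $\E_{\rm P}$ and
$y_{\rm P}$ are $O(\|\tilde P\|)$. Define
\[
A=\I_3+\sk{a},\qquad N=A^{-1}=\tilde R\,(\I_3+\sk{P})^{-1}\tilde R^\top .
\]
The matrix $(\I_3+\sk{P})^{-1}$ has operator norm at most one, so $N$
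and $\dot N$ are bounded. Let $G_{\rm P}$ consist of the last three rows
of $G$. Then $G_{\rm P}G_{\rm P}^\top=AA^\top$, and
\[
NG_{\rm P}=\begin{bmatrix}(\I_3-N)\hat R&N\hat R\end{bmatrix}
\]
is bounded together with its derivative. Hence $z=NG_{\rm P}\tilde b$ is
bounded, and \eqref{eq:scalar} and \eqref{eq:f5} give
\[
\dot{\tilde P}=X\tilde P-k_wy_{\rm P}+Az,\qquad
\dot z=-\gamma A^\top y_{\rm P}+O(1).
\]
Put $F=\gamma\|\E_{\rm P}\|^2+\|z\|^2$ and $S=z^\top N\tilde P$. The
latter is a cross term of the kind commonly used to strengthen Lyapunov
functions \cite{mm}. The possibly unbounded matrix $A$ drops out of both
derivatives:
\begin{align*}
\tfrac12\dot F&=\gamma y_{\rm P}^\top Az-\gamma z^\top A^\top y_{\rm P}
+O(1)=O(1),\\
\dot S&=\|z\|^2-\gamma y_{\rm P}^\top\tilde P+O(\|\tilde P\|)
=F+O(\|\tilde P\|).
\end{align*}
Integrate the second line between points at which $\|\tilde P\|$ is
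smallest on $[t-1,t]$ and on $[t+1,t+2]$. Since $F\ge0$ and
$S=O(\|\tilde P\|)$,
\[
\int_t^{t+1}F\,ds=O\Big(\int_{t-1}^{t+2}\|\tilde P\|\,ds\Big).
\]
The right side tends to zero by H\"older's inequality, because
$\|\tilde P\|^3$ is integrable by \eqref{eq:Ldot}. For $0<\tau\le1$,
\[
F(t)\le\frac1\tau\int_t^{t+1}F\,ds+\tau\sup|\dot F| .
\]
Letting $t\to\infty$ and then $\tau\to0$ gives $F\to0$. Thus
$\E_{\rm P}\to0$, and Theorem~\ref{thm:main}(i) covers the attitude.
\hfill$\blacksquare$

\section*{Appendix B}
\begin{center}\textbf{Proof of Proposition~\ref{prop:unb}(ii)}\end{center}

Let $u_1,u_2,u_3$ be the standard basis. Take $\hat R\equiv\I_3$, let
$\tilde R$ be the rotation by $\theta\in(-\pi,\pi)$ about $u_3$, and set
\[
a=\alpha u_2,\quad \E_{\rm P}=\eta u_1,\quad
\tilde b_\Omega=\beta u_3,\quad \tilde b_V=\nu u_1 .
\]
With $h=(4k_wy_1-x_1)\tan(\theta/2)$, equations \eqref{eq:errdyn} and
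\eqref{eq:f5} reduce to
\begin{equation}
\begin{aligned}
\dot\theta&=\beta-h, &
\dot\eta&=\mu_2(\nu-k_w\mu_2\eta)+\alpha\mu_2\beta,\\
\dot\nu&=-\mu_2\eta,\quad &
\dot\beta&=-\tfrac12y_1\sin\theta-\alpha\mu_2\eta .
\end{aligned}\label{eq:planar}
\end{equation}
For any smooth $\alpha$, a solution of \eqref{eq:planar} is realized by
the trajectory $R=\tilde R^\top$, $P=\tilde R^\top a$, with
$\hat P=\tilde P+a$ and $\hat b=b-\tilde b$.

Write $\beta=\varrho\cos\phi$ and $\eta=\varrho\sin\phi$. The terms
containing $\alpha$ rotate $(\beta,\eta)$ at the rate $\alpha\mu_2$.
While $\varrho>0$, any smooth $\phi(t)$ can therefore be imposed by the
choice of $\alpha$, and
\begin{equation}
\dot\varrho=\mu_2(\nu-k_w\mu_2\eta)\sin\phi
-\tfrac12y_1\sin\theta\cos\phi .\label{eq:rho}
\end{equation}
Start from $\theta=\nu=\phi=0$ and $\varrho=1$.

Fix $\epsilon>0$. For $j=0,1,\ldots$, divide $[j,j+1]$ into $2n_j$ equal
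cells. In the middle of each of these cells let $\phi$ rise by $\pi$
with the same smooth profile, and keep it constant elsewhere. Then
$C(t)=\int_0^t\cos\phi\,ds$ vanishes after every pair of cells, so
$|C|\le1/n_j$ on $[j,j+1]$. Moreover, $\sin\phi=0$ outside the rises.
Taking $1/n_j$ and the total rise time in $[j,j+1]$ to be at most
$2^{-j-2}\epsilon$ gives
\[
\int_0^\infty\big(|C|+|\sin\phi|\big)\,dt\le\epsilon .
\]

Consider the maximal interval on which the solution exists with
$\varrho>1/2$. The bounds obtained for Theorem~\ref{thm:main}(i) hold on
it and do not depend on $\phi$ or $\epsilon$. Thus $\varrho$ and
$\dot\varrho$ are $O(1)$, and $h=\lambda\theta$ with $0\le\lambda=O(1)$.
The function $\psi=\theta-\varrho C$ satisfies
\[
\dot\psi=-\lambda\psi-(\lambda\varrho+\dot\varrho)C,\qquad\psi(0)=0 .
\]
Hence $\frac{d}{dt}|\psi|\le-\lambda|\psi|+O(|C|)$ almost everywhere.
Integration gives $\int\lambda|\psi|\,dt=O(\epsilon)$, and so
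$\int|h|\,dt=O(\epsilon)$. Since $|y_1\sin\theta|\le|h|/(2k_w)$, it
follows from \eqref{eq:rho} that $|\varrho-1|=O(\epsilon)$.

For small $\epsilon$, therefore, $\varrho\ge3/4$ throughout, and the
interval is $[0,\infty)$. During every rise there is an instant with
$|\sin\phi|=1$. At that instant $|\E_2|\ge3/4$ and
$|e_2|\ge\delta_2\xi_2^\infty\tanh(3/4)$. Such instants occur
arbitrarily late, which proves the claim. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{markley} F.~L. Markley, ``Attitude determination using vector
observations and the singular value decomposition,'' \emph{Journal of
the Astronautical Sciences}, vol.~36, no.~3, pp.~245--258, 1988.

\bibitem{lefferts} E.~J. Lefferts, F.~L. Markley, and M.~D. Shuster,
``Kalman filtering for spacecraft attitude estimation,'' \emph{Journal
of Guidance, Control, and Dynamics}, vol.~5, no.~5, pp.~417--429, 1982.

\bibitem{mahony} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear
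complementary filters on the special orthogonal group,'' \emph{IEEE
Transactions on Automatic Control}, vol.~53, no.~5, pp.~1203--1218,
2008.

\bibitem{baldwin} G.~Baldwin, R.~Mahony, J.~Trumpf, T.~Hamel, and
T.~Cheviron, ``Complementary filter design on the special Euclidean
group SE(3),'' in \emph{Proc. European Control Conference}, 2007.

\bibitem{hua} M.-D. Hua, T.~Hamel, R.~Mahony, and J.~Trumpf,
``Gradient-like observer design on the special Euclidean group SE(3)
with system outputs on the real projective space,'' in \emph{Proc. 54th
IEEE Conference on Decision and Control}, 2015, pp.~2139--2145.

\bibitem{wang} M.~Wang and A.~Tayebi, ``On the design of hybrid pose and
velocity-bias observers on Lie group SE(3),'' arXiv:1805.00897, 2018.

\bibitem{hbm} H.~A. Hashim, L.~J. Brown, and K.~McIsaac, ``Guaranteed
performance of nonlinear pose filter on SE(3),'' in \emph{Proc. American
Control Conference}, 2019, pp.~1108--1113. Equation numbers refer to
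arXiv:1903.10569.

\bibitem{ppf} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive
control of feedback linearizable MIMO nonlinear systems with prescribed
performance,'' \emph{IEEE Transactions on Automatic Control}, vol.~53,
no.~9, pp.~2090--2099, 2008.

\bibitem{hbm2} H.~A. Hashim, L.~J. Brown, and K.~McIsaac, ``Nonlinear
pose filters on the special Euclidean group SE(3) with guaranteed
transient and steady-state performance,'' arXiv:1906.03326, 2019.

\bibitem{tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat
lemma,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, p.~698,
1997.

\bibitem{farkas} B.~Farkas and S.-A. Wegner, ``Variations on
Barb\u{a}lat's lemma,'' \emph{The American Mathematical Monthly},
vol.~123, pp.~825--830, 2016.

\bibitem{kc} I.~Karafyllis and A.~Chaillet, ``Lyapunov conditions for
uniform asymptotic output stability and a relaxation of Barb\u{a}lat's
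lemma,'' arXiv:2012.07607, 2020.

\bibitem{mm} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict
Lyapunov Functions}. London: Springer, 2009.

\end{thebibliography}

\end{document}
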